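# Estimates and Standard Errors for Individual Normalizing Constants via Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Harris ergodic Markov chain has invariant density $\pi=\nu/m$, where the function $\nu$ is known and the constant $m$ is not. Doss and Tan (2014) estimate ratios of such constants from several chains, and use regeneration to obtain standard errors. We ask what the regenerations say about the constants themselves. We show that if the chain satisfies a one-step minorization condition whose lower bound can be evaluated, then its tours determine $m$. No second distribution is needed, and hence no overlap.

Let $v$ be the squared coefficient of variation of the tour length, assumed finite. From $\rho$ tours we form an estimate whose asymptotic relative variance is at most $(v+4)/\rho$, and at most $v/\rho$ if the chain is reversible. The estimate has a consistent standard error, and an exactly unbiased version with an explicit finite-sample error bound. Among estimates that use only the regeneration times and the values, at visited states, of $\nu$, the transition density and the minorizing functions, the constant $v$ is asymptotically minimax for reversible chains. For general chains, no estimate in this class allows 4 to be replaced by a smaller absolute constant. When the minorization is uniform in the current state, we obtain exact confidence intervals for ratios from any number of tours.

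*Key words and phrases:* Marginal likelihood, Markov chain Monte Carlo, minimax risk, minorization, regenerative simulation, unbiased estimation.

## 1 Introduction

Many statistical calculations come down to an integral $m=\int\nu\,d\mu$ of a function $\nu$ that is easy to evaluate. Examples are the marginal likelihood of a Bayesian model, the observed-data likelihood of a latent variable model, and the partition function of a Gibbs distribution. One can usually run a Markov chain $X_1,X_2,\dots$ with invariant density $\pi=\nu/m$, but it is not clear how to recover $m$ from the output. For a probability density $g$ on the support of $\pi$, Gelfand and Dey (1994) suggested using

$$\frac1n\sum_{i=1}^n\frac{g(X_i)}{\nu(X_i)}\xrightarrow{\text{a.s.}}\frac1m. \tag{1.1}$$

Unless $g$ is well matched to $\pi$, the summands can have infinite variance.

A common remedy is to settle for ratios. One runs independent chains for $k$ densities $\pi_l=\nu_l/m_l$ and estimates $\boldsymbol d=(m_2/m_1,\dots,m_k/m_1)$ by the method of Vardi (1985), Geyer (1994) and Meng and Wong (1996). Doss and Tan (2014) introduced weights that adapt this method to chains mixing at different rates, and obtained standard errors by regeneration. Roy, Tan and Flegal (2018) replaced regeneration by batch means, and Micaletto (2026) gave finite-sample bounds for classification-based estimates. These methods compare the densities at the sampled points, so they deteriorate as the densities separate.

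To produce regenerations, Doss and Tan assume that each chain has a transition density $\kappa$ satisfying

$$\kappa(x,y)\ge s(x)q(y), \tag{1.2}$$

where $q$ is a probability density. Following Mykland, Tierney and Yu (1995), a move from $x$ to $y$ is declared a regeneration with probability $s(x)q(y)/\kappa(x,y)$. The functions $s$ and $q$ do not appear in their point estimate. This raises a question: *how much information about the normalizing constants is there in the device that was brought in to compute the standard errors?*

The answer is that it determines each constant separately, provided the product $s(x)q(y)$ can be evaluated. When $\kappa$ can be evaluated, this proviso is just what is needed to implement regeneration. If a single chain completes $\rho$ tours in $n$ steps, our estimate is

$$\hat m=\frac{n\rho}{\bigl(\sum_{i=1}^n s(X_i)\bigr)\bigl(\sum_{i=1}^n q(X_i)/\nu(X_i)\bigr)}. \tag{1.3}$$

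It depends on $s$ and $q$ only through their product. This matters because in applications the constant that normalizes $q$ is often unknown.

We establish three things about (1.3). First, both sums in the denominator are automatically well behaved: when their terms are multiplied by independent exponential variables, each sum has exactly a gamma distribution. Second, the relative error is consequently bounded in terms of the tour lengths alone, provided these have finite variance. Third, for reversible chains the resulting bound is asymptotically minimax, constant included, in the observation model of Section 3.

The closest earlier work treats cases in which $m$ is a *known* multiple of the mean tour length. Savarese, Kakodkar and Ribeiro (2018) use returns to a stopping set of known unnormalized mass. McKimm et al. (2022) use the Restore process, in which the multiple is a constant chosen by the user. Under (1.2) the multiple is generally unknown. We find that for reversible chains (1.3) is nevertheless asymptotically at least as accurate as the tour-length estimate would be if the multiple were known.

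Transition densities have also been used to estimate $m$ without regeneration, notably by Chib (1995), Chib and Jeliazkov (2001), and Kong et al. (2003). The second sum in (1.3) is that of (1.1) with $g=q$. The idea of inserting exponential variables to obtain a gamma pivot and an unbiased reciprocal is taken from Huber (2017), who used it for iid Bernoulli trials.

Section 2 develops the estimate, its standard error and its unbiased version, and returns to the problem of ratios. Section 3 gives the minimax result. Section 4 treats Gaussian autoregressions and the Ising model. The four theorems are proved in the Appendix.

## 2 A Regeneration-Based Estimate of a Normalizing Constant

Let $\mu$ be a $\sigma$-finite measure on a countably generated space $\mathsf X$, and let $\nu$ be positive and integrable. Let $K$ be a Markov kernel with invariant density $\pi=\nu/m$. We use $\pi$ for the distribution as well, and write $\pi(f)$ for the mean of $f$. We do not require $K$ to have a density, so Metropolis–Hastings chains are included.

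### 2.1 Tours and Two Exponential Laws

The following two conditions are in force throughout.

**A1** The chain is irreducible, aperiodic and Harris recurrent.

**A2** There are a function $s\colon\mathsf X\to[0,1]$ with $p:=\pi(s)>0$ and a distribution $Q(dy)=q(y)\mu(dy)$ such that $K(x,\cdot)\ge s(x)Q(\cdot)$ for all $x$. For some constant $\lambda>0$, possibly unknown, we can evaluate $\tilde s=s/\lambda$ and $\tilde q=\lambda q$.

Under A2 each transition carries an indicator $\delta_i$. Given the past, $\delta_i=1$ with probability $s(X_i)$, and in that case $X_{i+1}\sim Q$. We start with $X_1\sim Q$ and cut the path after each $i$ with $\delta_i=1$. The resulting tours are iid. Let $T_t$ be the length of tour $t$.

We use two standard facts about this construction (Nummelin, 1984; Meyn and Tweedie, 1993). A regeneration occurs almost surely from every starting point, and Kac's formula holds:

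$$E\sum_{i=1}^{T_1}f(X_i)=\frac{\pi(f)}p\qquad\text{for } f\ge0. \tag{2.1}$$

Put $h=q/\nu$, and let $S_t$ and $H_t$ be the sums of $s(X_i)$ and $h(X_i)$ over tour $t$. By (2.1),

$$E(T_1)=\frac1p,\qquad E(S_1)=1,\qquad E(H_1)=\frac1{pm}.$$

With bars denoting averages over $\rho$ tours, (1.3) is $\hat m=\bar T/(\bar S\bar H)$. Its value is unchanged if we compute it from $\tilde s$ and $\tilde q$.

The analysis rests on the function

$$s^*=pq/\pi=pm\,h.$$

Invariance and A2 give $\pi\ge pQ$, so $0\le s^*\le1$ almost everywhere. Also $\pi(s^*)=p$. While $s(x)$ is the probability that a tour ends at a visit to $x$, $s^*(x)$ is the stationary probability that a tour begins there. Thus $q/\nu$ is proportional to the regeneration probability of the time-reversed chain, and this explains why it behaves well.

**Theorem 1** *Assume A1 and A2, and let $\xi_1,\xi_2,\dots$ be iid standard exponential variables, independent of the tours. Then each of*

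$$\sum_{i=1}^{T_1}\xi_i\,s(X_i)\qquad\text{and}\qquad\sum_{i=1}^{T_1}\xi_i\,s^*(X_i)$$

*has the standard exponential distribution.*

The first assertion is a discrete form of the familiar fact that the hazard accumulated over a lifetime is exponential. The second is its time reversal. The two sums are in general dependent. No rate of convergence is required of the chain.

### 2.2 A CLT and Variance Estimate

For a central limit theorem (CLT) we need one more condition.

**A3** $E(T_1^2)<\infty$.

Geometric ergodicity, which Doss and Tan assume, implies A3 (Hobert et al., 2002, Theorem 2). Let $S_t^*=pmH_t$, and define

$$v=\frac{\operatorname{Var}(T_1)}{(ET_1)^2},\qquad Z_t=pT_t-S_t-S_t^*+1,\qquad\sigma^2=\operatorname{Var}(Z_1).$$

We estimate $\sigma^2$ by

$$\hat\sigma^2=\frac1\rho\sum_{t=1}^\rho\Bigl(\frac{T_t}{\bar T}-\frac{S_t}{\bar S}-\frac{H_t}{\bar H}+1\Bigr)^2,$$

which can also be computed from $\tilde s$ and $\tilde q$.

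**Theorem 2** *Assume A1 and A2, and for Parts 2–4 assume A3 as well. Limits are taken as $\rho\to\infty$.*

1. *We have $\hat m\to m$ almost surely. The sequence $\rho^{1/2}(\hat m-m)$ is tight if and only if A3 holds.*

2. *We have $\rho^{1/2}(\hat m/m-1)\xrightarrow{d}\mathcal N(0,\sigma^2)$ and $\hat\sigma^2\to\sigma^2$ almost surely. Moreover,*
$$\sigma^2\le v+4.$$

3. *If $K$ is reversible with respect to $\pi$, then*
$$\sigma^2=v-p^{-1}\operatorname{Var}_\pi(s+s^*)\le v. \tag{2.2}$$

4. *Suppose that $K$ is the two-block Gibbs sampler that updates the first coordinate and then the second. If $s$ depends only on the second coordinate and $q/\nu$ only on the first, then*
$$\sigma^2=v-p^{-1}\bigl[\operatorname{Var}_\pi(s)+\operatorname{Var}_\pi(s^*)\bigr]\le v.$$

The conditions of Part 4 hold whenever A2 comes from a bound $\pi(y_1\mid x_2)\ge s(x_2)q_1(y_1)$, with $q(y)=q_1(y_1)\pi(y_2\mid y_1)$. This is the usual construction for Gibbs samplers.

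### 2.3 An Unbiased Version of the Estimate

Let $\rho=3b$ with $b\ge3$, and divide the tours into three blocks of $b$ tours each. Let $I_j$ be the set of time indices in block $j$, and let $\bar T_j$ be the mean tour length in that block. For $f\ge0$ put

$$J_j(f)=(b-1)\int_0^\infty\prod_{i\in I_j}\frac1{1+uf(X_i)}\,du,$$

and, reading block indices modulo 3, define

$$\tilde m=\frac13\sum_{j=1}^3\bar T_j\,J_{j+1}(s)\,J_{j+2}(h).$$

Since $J_j(\lambda f)=J_j(f)/\lambda$, this estimate too can be computed from $\tilde s$ and $\tilde q$. It requires six one-dimensional integrals and no further simulation.

**Theorem 3** *Let $\rho=3b\ge9$. Under A1 and A2, $E(\tilde m)=m$. If A3 also holds, then*

$$E\Bigl(\frac{\tilde m}m-1-\bar Z\Bigr)^2\le\frac{18(v+2)}{(\rho-6)^2}. \tag{2.3}$$

*In particular, under A1–A3, $\tilde m$ satisfies the same CLT as $\hat m$, and*

$$\Bigl\{E\Bigl(\frac{\tilde m}m-1\Bigr)^2\Bigr\}^{1/2}\le\frac{\sigma}{\sqrt\rho}+\frac{\sqrt{18(v+2)}}{\rho-6}. \tag{2.4}$$

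As $\sigma^2\le v+4$, any upper bound on $v$ gives a finite-sample guarantee with no other unknown constants.

### 2.4 Ratios from Multiple Markov Chains

Now take $k$ independent chains, each satisfying A1 and A2, and attach the index $l$ to the quantities belonging to chain $l$. The chains may have different state spaces, as they often do when the ratios are Bayes factors. Write $d_l=m_l/m_1$.

**Corollary 1**

1. *Suppose that each chain satisfies A3, that $\rho_1\to\infty$, and that $\rho_l/\rho_1\to c_l\in(0,\infty)$. Let $\hat d_l=\hat m_l/\hat m_1$. Then $\rho_1^{1/2}(\hat{\boldsymbol d}-\boldsymbol d)\xrightarrow{d}\mathcal N(0,W)$, where*
$$W_{jl}=d_jd_l\bigl(\sigma_1^2+1\{j=l\}\,\sigma_l^2/c_l\bigr),\qquad j,l=2,\dots,k.$$
*Substituting $\hat d_l$ and $\hat\sigma_l^2$ gives a strongly consistent estimate of $W$.*

2. *Suppose instead that each $s_l$ is constant. Using iid standard exponential variables $\xi_i^{(l)}$, independent of the tours, form*
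$$\Gamma_l=\sum_{i=1}^{n_l}\xi_i^{(l)}\,\frac{s_l\,q_l(X_i^{(l)})}{\nu_l(X_i^{(l)})},\qquad \check d_l=\frac{\Gamma_1/\rho_1}{\Gamma_l/\rho_l}.$$
*Then, for $l\ge2$ and all $\rho_1,\rho_l\ge1$, the ratio $\check d_l/d_l$ has exactly the $F_{2\rho_1,2\rho_l}$ distribution.*

Part 1 follows from Theorem 2, independence and the delta method. In Part 2 we have $p_l=s_l$, so Theorem 1 shows that the $m_l\Gamma_l$ are independent $\mathrm{Gamma}(\rho_l,1)$ variables, and the assertion follows. Neither part involves the overlap between the $\pi_l$'s.

## 3 Optimality of the Estimate

Could a better estimate be built from the same run, particularly by making full use of the transition density? As Kong et al. (2003) explain, such a question makes sense only after one says what the estimate may use, because $\nu$ and $\mu$ determine $m$ without any simulation. Like them, we treat $\mu$ as unknown.

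A *problem* is a tuple $(\mathsf X,\mu,\nu,\kappa,\tilde s,\tilde q)$ satisfying A1 and A2, where $\kappa$ is a transition density with respect to $\mu$. After $\rho$ tours of total length $n$, we observe $\delta_1,\dots,\delta_n$ and the numbers

$$\nu(X_i),\quad\tilde s(X_i),\quad\tilde q(X_i),\quad\kappa(X_i,X_j),\quad1\{X_i=X_j\},\qquad1\le i,j\le n+1. \tag{3.1}$$

An estimate $\phi$ is any measurable function of these observations. Define

$$\mathcal R_\rho(v_0)=\inf_\phi\ \sup\ E(\phi/m-1)^2,$$

where the supremum is over all problems with $v\le v_0$. Let $\mathcal R_\rho^{\rm rev}(v_0)$ be the same quantity with the supremum restricted to reversible chains.

**Theorem 4**

1. *For every $v_0>0$,*
$$\lim_{\rho\to\infty}\rho\,\mathcal R_\rho^{\rm rev}(v_0)=v_0.$$

2. *For every $v_0>1$,*
$$v_0+4-\frac8{v_0+3}\le\liminf_{\rho\to\infty}\rho\,\mathcal R_\rho(v_0)\le\limsup_{\rho\to\infty}\rho\,\mathcal R_\rho(v_0)\le v_0+4.$$

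*The estimate $\tilde m$ gives both upper bounds. The lower bounds remain true if only uniformly ergodic chains are allowed.*

Part 2 does not identify the minimax constant for a fixed $v_0$. It does show that non-reversible chains are strictly harder in the worst case, and that 4 is the smallest additive constant valid for all $v_0$.

**Remarks**

1. The class of estimates includes Chib's estimate $\nu(y)/\{n^{-1}\sum_i\kappa(X_i,y)\}$ at any visited state $y$. It also includes estimates, such as that of Kong et al. (2003), that evaluate $\kappa$ at all visited pairs. These can be much better than $\tilde m$ for a particular chain, but over reversible chains they cannot improve its worst-case constant. Methods that use the coordinates of the states or run additional simulations are outside the class.

2. When $pm$ is known, the tour-length estimate $pm\bar T$ has relative variance exactly $v/\rho$. For a reversible chain, (2.2) shows that $\hat m$ has strictly smaller asymptotic variance unless $s+s^*$ is constant. If, in addition, the state space is discrete and regenerations are returns to a single state, then $\hat m$ is Chib's estimate at that state. In that case (2.2) is an instance of the Rao–Blackwell variance reduction of McKeague and Wefelmeyer (2000).

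3. The regeneration times and the values of $\nu$ are not enough by themselves. Multiplying $\mu$ by a constant changes $m$ and leaves both unchanged. In particular, the trivial minorization $s=1$, $q=\pi$ of an iid sequence is of no use, since evaluating it requires $m$.

4. Our bounds are per tour, and a tour takes $1/p$ steps on average. In high dimensions this can be very large (Gilks, Roberts and Sahu, 1998). The results apply to runs in which regenerations are obtained, and do not make regenerations easier to obtain.

## 4 Illustrations

The first example measures the gain over estimates that depend on overlap. The second concerns the Ising model, which Doss and Tan also studied. The numbers below come from explicit formulas, not from simulation.

### 4.1 Gains in Efficiency When the Distributions Are Far Apart

Let $\pi=\mathcal N(0,1)$ and $K(x,\cdot)=\mathcal N(rx,1-r^2)$, where $0<r<1$. We treat $m$ as if it were unknown. The chain is reversible and geometrically ergodic. Since $(y-rx)^2\le(1+r)(y^2+rx^2)$, A2 holds with

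$$Q=\mathcal N(0,1-r),\qquad s(x)=\frac1{\sqrt{1+r}}\exp\Bigl\{-\frac{rx^2}{2(1-r)}\Bigr\}.$$

Here $p=\sqrt{(1-r)/(1+r)}$ and $s^*=s$. A Gaussian integral gives $\pi(s\,K^js)=p^2(1-r^{2j+2})^{-1/2}$ for $j\ge0$. Writing $e_j=(1-r^{2j})^{-1/2}-1$, we obtain from (A.6) in the Appendix and (2.2) that

$$v=1-p+2p\sum_{j\ge1}e_j,\qquad\sigma^2=v-4pe_1.$$

For $r=1/2$, these are approximately $0.651$ and $0.294$.

Run this chain for $\rho$ tours, and independently run its translate with target $\mathcal N(\Delta,1)$ for $\rho$ tours. By Corollary 1, the asymptotic variance of $\rho^{1/2}(\hat d_2/d_2-1)$ is $2\sigma^2$ for every $\Delta$. This is about $0.59$ when $r=1/2$.

Now consider the Doss–Tan estimate with any fixed weights. Its asymptotic variance is a sum of asymptotic variances of ergodic averages, one for each chain. Both Markov operators are positive semidefinite, so this sum is at least its value for iid samples of size $\rho/p$. Meng and Wong (1996) showed that for two iid samples of size $n$, the smallest asymptotic relative variance of a bridge estimate is $(2/n)(O^{-1}-1)$, where

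$$O=\int\frac{2\pi_1\pi_2}{\pi_1+\pi_2}\le\int\sqrt{\pi_1\pi_2}=e^{-\Delta^2/8}.$$

On our scale, the Doss–Tan variance is therefore at least $2p(e^{\Delta^2/8}-1)$. For $r=1/2$, this exceeds $0.74$, $7.3$ and $102$ at $\Delta=2$, $4$ and $6$. The gain is unbounded as $\Delta\to\infty$. When $\Delta$ is near 0 the comparison goes the other way, so it is sensible to compute both estimates and both standard errors from the same tours.

### 4.2 Estimation of the Partition Function in the Ising Model

On a finite connected graph with edge set $\mathcal E\ne\emptyset$, let $z_\theta=\sum_x\exp(\theta\sum_{i\sim j}x_ix_j)$, where $\theta>0$ and the spins $x_i$ are $\pm1$. Let $q$ be the law of a random edge set $\omega$ that contains each edge independently with probability $1-e^{-2\theta}$. Let $C(\omega)$ be the number of connected components of $\omega$, counting isolated vertices. With $\nu(\omega)=q(\omega)2^{C(\omega)}$, the random-cluster representation gives $z_\theta=e^{\theta|\mathcal E|}m$.

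The edge sets produced by the Swendsen–Wang algorithm form a reversible chain with invariant distribution $\nu/m$ (Edwards and Sokal, 1988). From $\omega$, all components receive the same spin with probability $s(\omega)=2^{1-C(\omega)}$, and the next edge set then has law $q$. So A2 holds, with $h=s/2$, $p=2/m$ and $s^*=s$. Our estimate and its asymptotic variance constant are

$$\hat z_\theta=2e^{\theta|\mathcal E|}\,\frac{\bar T}{\bar S^2},\qquad\sigma^2=v-\frac4p\operatorname{Var}_\pi(s)<v.$$

Thus one run at one temperature gives the partition function with a standard error, and improves on the tour-length estimate $2e^{\theta|\mathcal E|}\bar T$.

The limitation in Remark 4 is visible here. On a square torus with $N$ vertices, each vertex is isolated under $q$ with probability $e^{-8\theta}$. Jensen's inequality gives $E(T_1)=m/2\ge2^{Ne^{-8\theta}-1}$, so these regenerations are useful only for small lattices or low temperatures.

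## Appendix: Proofs of Theorems 1–4

Let $R(x,dy)=K(x,dy)-s(x)Q(dy)$ be the kernel of transitions without regeneration, and let $G=\sum_{j\ge0}R^j$. Kernels act on functions to their right and on measures to their left. Write $\langle f,g\rangle=\pi(fg)$.

The probability of no regeneration in the first $M$ transitions from $x$ is $R^M1(x)$, which decreases to 0. This fact, invariance of $\pi$, and (2.1) give

$$R1=1-s,\qquad\pi R=(1-s^*)\pi,\qquad Gs=1,\qquad\langle s^*,Gf\rangle=p\,QGf=\pi(f). \tag{A.1}$$

By (2.1), the tours almost surely avoid any given $\pi$-null set.

### Proof of the Exponential Laws

Let $f$ be $s$ or $s^*$, fix $u\ge0$, and let $D$ be multiplication by $(1+uf)^{-1}$. Integrating out the $\xi_i$'s and summing over the length of the tour, we get

$$\Lambda:=E\exp\Bigl\{-u\sum_{i=1}^{T_1}\xi_if(X_i)\Bigr\}=E\prod_{i=1}^{T_1}\frac1{1+uf(X_i)}=\sum_{j\ge0}QD(RD)^js.$$

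We must show that $\Lambda=1/(1+u)$. The series telescopes from the right when $f=s$, and from the left when $f=s^*$.

If $f=s$, then (A.1) gives the identity of functions

$$1-DR1=D\{(1+us)-(1-s)\}=(1+u)Ds.$$

Since $D(RD)^j=(DR)^jD$,

$$(1+u)\sum_{j<M}QD(RD)^js=1-Q(DR)^M1.$$

The last term lies between 0 and $QR^M1$, which tends to 0.

If $f=s^*$, then (A.1) gives the identity of measures

$$\pi-\pi RD=\frac{(1+us^*)-(1-s^*)}{1+us^*}\,\pi=(1+u)p\,QD.$$

Therefore

$$(1+u)p\sum_{j<M}QD(RD)^js=p-\pi(RD)^Ms.$$

The last term lies between 0 and $\pi R^M1$, which also tends to 0. This proves Theorem 1. ∎

### Proof of the CLT and the Variance Formulas

We first prove the limit statements of Theorem 2. We then compute the covariances of $(pT_1,S_1,S_1^*)$, and finally use symmetry to simplify the result.

**1. Limit statements.** The variables $S_1$ and $S_1^*$ are the conditional means, given the tour, of the exponential variables in Theorem 1. Each therefore has mean 1 and variance at most 1. Since

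$$\hat m/m=p\bar T/(\bar S\,\bar S^*),$$

consistency follows from the strong law. Under A3, the multivariate CLT and the delta method give the stated normal limit. Expanding the square in $\hat\sigma^2$ and applying the strong law to each term gives $\hat\sigma^2\to\sigma^2$ almost surely.

Conversely, suppose that $\rho^{1/2}(\hat m-m)$ is tight. Because $\rho^{1/2}(\bar S\,\bar S^*-1)$ is always tight, so is $\rho^{1/2}(\bar T-ET_1)$. Let $\varphi$ be the characteristic function of $T_1$. Tightness gives a $u>0$ such that $|\varphi(u\rho^{-1/2})|^{2\rho}\ge1/2$ for all $\rho$. Using $1-x\le-\log x$, we get

$$\rho\,E\bigl[1-\cos\{u\rho^{-1/2}(T_1-T_2)\}\bigr]\le\log2.$$

Fatou's lemma yields $E(T_1-T_2)^2<\infty$, and A3 follows.

**2. Covariances.** Assume A3 from now on. For bounded nonnegative $f$ and $g$, split a double sum according to which index comes first. The Markov property and (2.1) give

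$$p\,E\Bigl[\sum_{i=1}^{T_1}f(X_i)\sum_{j=1}^{T_1}g(X_j)\Bigr]=\langle f,Gg\rangle+\langle g,Gf\rangle-\langle f,g\rangle. \tag{A.2}$$

Taking $f=g=1$ shows that

$$\langle1,G1\rangle=\frac{v+1+p}{2p}<\infty, \tag{A.3}$$

so $G$ maps bounded functions into $L^1(\pi)$. From (A.1) and (A.2),

$$\begin{aligned}
\operatorname{Var}(S_1)&=1-\langle s,s\rangle/p, &\operatorname{Cov}(S_1,pT_1)&=\langle s,G1\rangle-p,\\
\operatorname{Var}(S_1^*)&=1-\langle s^*,s^*\rangle/p,\qquad &\operatorname{Cov}(S_1^*,pT_1)&=\langle1,Gs^*\rangle-p,
\end{aligned}$$

and

$$\operatorname{Cov}(S_1,S_1^*)=\{\langle s,Gs^*\rangle-\langle s,s^*\rangle\}/p.$$

Since $Gf\ge f$ for $f\ge0$, both covariances with $pT_1$ are nonnegative. Hence

$$\sigma^2\le v+\operatorname{Var}(S_1+S_1^*)\le v+4,$$

which completes Part 2.

Put $f_0=s-p$ and $g_0=s^*-p$. Expanding and using (A.1), we have

$$\begin{aligned}
\langle f_0,Gg_0\rangle&=\langle s,Gs^*\rangle-p\langle s,G1\rangle-p\langle1,Gs^*\rangle+p^2\langle1,G1\rangle,\\
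\langle g_0,Gf_0\rangle&=-p+p^2\langle1,G1\rangle.
\end{aligned}$$

The covariance formulas therefore combine to give

$$\sigma^2=v-\frac1p\operatorname{Var}_\pi(s+s^*)+\frac2p\bigl\{\langle f_0,Gg_0\rangle-\langle g_0,Gf_0\rangle\bigr\}. \tag{A.4}$$

**3. Use of symmetry.** Let $f$ and $g$ be bounded, with $\pi(f)=\pi(g)=0$, and put $u=Gg\in L^1(\pi)$. Since $QGg=0$, we have $Ku=Ru=u-g$ almost everywhere. Thus $\sum_{j<M}K^jg=u-K^Mu$.

Under A1, $K^Mu\to\pi(u)$ in $L^1(\pi)$. For bounded functions this follows from convergence in total variation, and it extends to $L^1(\pi)$ because $K$ is a contraction on that space. Consequently,

$$\langle f,Gg\rangle=\sum_{j\ge0}\langle f,K^jg\rangle. \tag{A.5}$$

If $K$ is reversible, the right side is symmetric in $f$ and $g$. The term in braces in (A.4) then vanishes, which proves Part 3.

For Part 4, let $P_i$ be conditional expectation under $\pi$ given coordinate $i$. Then $K=P_2P_1$, $P_2f_0=f_0$ and $P_1g_0=g_0$. The $P_i$ are self-adjoint, so for $j\ge0$,

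$$\langle f_0,K^{j+1}g_0\rangle=\langle P_1K^jP_2f_0,g_0\rangle=\langle g_0,K^jf_0\rangle.$$

By (A.5), the term in braces in (A.4) equals $\langle f_0,g_0\rangle=\operatorname{Cov}_\pi(s,s^*)$. This gives Part 4. ∎

Combining (A.3), (A.5) and the expression for $\langle g_0,Gf_0\rangle$ also gives the formula used in Section 4.1:

$$v=1-p+\frac2p\sum_{j\ge0}\langle g_0,K^jf_0\rangle. \tag{A.6}$$

### Proof of Unbiasedness and the Finite-Sample Bound

Let $f$ be $s$ or $s^*$, and fix a block $j$. By Theorem 1, $\Gamma=\sum_{i\in I_j}\xi_if(X_i)$ has the $\mathrm{Gamma}(b,1)$ distribution. Since $1/\Gamma=\int_0^\infty e^{-u\Gamma}du$,

$$J_j(f)=E\bigl[(b-1)/\Gamma\bigm|\text{tours}\bigr].$$

Likewise, $E[\Gamma/b\mid\text{tours}]$ is the block average $\bar S_j$ or $\bar S_j^*$.

The variables $(b-1)/\Gamma$ and $\Gamma/b$ both have mean 1. Their variances are $1/(b-2)$ and $1/b$, and their covariance is $-1/b$. Their sum therefore has variance $2/\{b(b-2)\}$. Define

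$$\begin{gathered}
x_j=p\bar T_j-1,\qquad y_j=J_j(s)-1,\qquad z_j=J_j(s^*)-1,\\
r_j=y_j+\bar S_j-1,\qquad r_j^*=z_j+\bar S_j^*-1.
\end{gathered}$$

All five have mean 0 and depend only on block $j$. Conditional Jensen's inequality gives

$$Ey_j^2,\ Ez_j^2\le\frac1{b-2},\qquad Er_j^2,\ E(r_j^*)^2\le\frac2{b(b-2)}.$$

Since $J_j(h)=pm\,J_j(s^*)$,

$$\frac{\tilde m}m=\frac13\sum_{j=1}^3(1+x_j)(1+y_{j+1})(1+z_{j+2}).$$

The factors in each product are independent, so $E(\tilde m)=m$.

Now assume A3, so that $Ex_j^2=v/b$. Multiplying out gives

$$\frac{\tilde m}m-1-\bar Z=\frac13\sum_j(r_j+r_j^*)+\frac13\sum_jU_j, \tag{A.7}$$

where

$$U_j=x_jy_{j+1}+x_jz_{j+2}+y_{j+1}z_{j+2}+x_jy_{j+1}z_{j+2}.$$

By independence of the blocks, the four terms of $U_j$ are orthogonal to each other and to every square-integrable function of a single block. Hence the two averages in (A.7) are orthogonal, and

$$EU_j^2\le\frac{2v}{b(b-2)}+\frac1{(b-2)^2}+\frac v{b(b-2)^2}\le\frac{2v+1}{(b-2)^2}.$$

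By convexity, the same bound holds for the second moment of the average of the $U_j$'s. The first average in (A.7) has independent centered terms, so its second moment is at most $8/\{3b(b-2)\}\le3/(b-2)^2$.

Adding the two bounds and substituting $b=\rho/3$ gives (2.3). The CLT follows at once, and Minkowski's inequality gives (2.4). ∎

### Proof of the Minimax Bounds

For the upper bounds, compute $\tilde m$ from the first $3\lfloor\rho/3\rfloor$ tours and apply (2.4) and Theorem 2. The lower bounds take four steps.

1. We embed a family of finite chains in a large state space, in such a way that (3.1) reveals almost nothing beyond the path of the finite chain.
2. We deduce that the Cramér–Rao bound for the finite family is a lower bound for our problem.
3. We compute this bound for a reversible family.
4. We compute it for a non-reversible family.

**1. The embedding.** Let $\mathcal A$ be a finite set of *types*, and fix nonzero vectors $\tilde s,\tilde q\in\{0,1\}^{\mathcal A}$. Let $N_a>0$ and $R_{ab}\ge0$ depend continuously on a parameter $\eta$ in a compact set $\Theta$. Assume the following.

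(i) The matrix $P_{ab}=R_{ab}+\tilde s_a\tilde q_bN_b$ is stochastic, irreducible and aperiodic, and $NP=N$.

(ii) The set $\mathcal F=\{(a,b):R_{ab}>0\}$ does not depend on $\eta$.

(iii) If both $(a,b)$ and $(b,a)$ are in $\mathcal F$, then $N_aR_{ab}=N_bR_{ba}$.

For an integer $L$, take $\mathsf X=\mathcal A\times(\mathbb R/\mathbb Z)^L$ and $\nu\equiv1$. On the torus of type $a$, let $\mu$ be $N_a$ times the uniform distribution. Then $m=\sum_aN_a$.

For $(a,b)\in\mathcal F$, let $B_{ab}$ be the cube centered at 0 with side

$$\ell_{ab}=\tfrac12(R_{ab}/N_b)^{1/L}.$$

As $L\to\infty$, $\ell_{ab}\to1/2$ uniformly on $\Theta$, and we take $L$ large enough that all sides are less than 1. By (iii), $B_{ab}=B_{ba}$ when both are defined. Set

$$\kappa\bigl((a,z),(b,z')\bigr)=\tilde s_a\tilde q_b+2^L\,1\{(a,b)\in\mathcal F,\ z'-z\in B_{ab}\}.$$

The $\mu$-integral of this function over the torus of type $b$ is $P_{ab}$. So $\kappa$ is a transition density, and the types evolve according to $P$. At a regeneration the new position is uniform on the torus. Otherwise the increment is uniform on $B_{ab}$. Both moves preserve the uniform distribution, so $\mu/m$ is invariant.

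Condition A2 holds with $\lambda=\sum_b\tilde q_bN_b$. By (i), there is a $j$ such that transition $j$ is a regeneration with probability bounded away from 0 over all starting states. The chain is therefore uniformly ergodic. Its tour lengths are those of the type chain.

Write $X_i=(a_i,z_i)$. Call two indices *linked* if they are equal, or if they are consecutive and the transition between them is not a regeneration. If $i$ and $j$ are linked and $(a_i,a_j)\in\mathcal F$, then $z_j-z_i\in B_{a_ia_j}$. When $j=i-1$, this uses (iii).

Now let $i$ and $j$ be unlinked, with $(a_i,a_j)\in\mathcal F$, and condition on the types and regeneration indicators. The coordinates of $z_j-z_i$ are independent. Each is either uniform on the circle, or a sum of at least two independent variables uniform on arcs whose lengths tend to $1/2$.

The sum of two independent uniform variables on arcs of length exactly $1/2$ has a triangular density, which gives mass at most $3/4$ to any arc of length $1/2$. Adding further independent variables cannot increase this maximum. So, for large $L$, uniformly on $\Theta$, each coordinate falls in the relevant arc with probability at most $4/5$. The conditional probability that $z_j-z_i\in B_{a_ia_j}$ is thus at most $(4/5)^L$.

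It follows that, outside an event of probability at most $(4/5)^LE_\eta(n+1)^2$,

$$\kappa(X_i,X_j)=\tilde s_{a_i}\tilde q_{a_j}+2^L\,1\{i,j\text{ linked},\ (a_i,a_j)\in\mathcal F\}\qquad\text{for all }i,j\le n+1.$$

The states are also almost surely distinct. Outside the exceptional event, then, the observations are a function of the first $\rho+1$ tours of the type chain, and this function does not depend on $\eta$. For fixed $\rho$, $E_\eta(n+1)^2$ is finite and continuous in $\eta$. The exceptional probability therefore tends to 0 uniformly on $\Theta$ as $L\to\infty$.

**2. Reduction to a parametric bound.** Suppose that $v(\eta)\le v_0$ on $\Theta$. Truncating an estimate to $[\min_\Theta m,\max_\Theta m]$ cannot increase its loss on the embedded problems, and makes that loss bounded. Letting $L\to\infty$ in Step 1, with $\rho$ fixed, gives

$$\mathcal R_\rho(v_0)\ge\inf_\psi\sup_{\eta\in\Theta}E_\eta\bigl(\psi/m(\eta)-1\bigr)^2, \tag{A.8}$$

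where $\psi$ ranges over functions of $\rho+1$ iid tours of the type chain. If $\kappa$ is symmetric, the same bound holds for $\mathcal R_\rho^{\rm rev}(v_0)$.

We use the local asymptotic minimax theorem in the following form (van der Vaart, 1998, Lemma 7.6 and Theorem 8.11). Suppose that the probability mass function of one observation has fixed support and is continuously differentiable in $\eta$. Suppose that its information matrix $I(\eta)$ is continuous and nonsingular, and that $m$ is positive and differentiable. If $\Theta$ is a neighborhood of $\eta_0$, then the lower limit of $\rho$ times the right side of (A.8) is at least

$$V(\eta_0)=\nabla\log m(\eta_0)^\top I(\eta_0)^{-1}\nabla\log m(\eta_0).$$

The two families below satisfy these conditions, and in both $v$ is continuous. So $V(\eta_0)$ is a valid lower bound whenever $v(\eta_0)<v_0$.

**3. A reversible family.** Take two types, with $\tilde s=\tilde q=(1,0)$ and

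$$R=\begin{pmatrix}1-\epsilon-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad N=\Bigl(\epsilon,\frac{\epsilon\alpha}\beta\Bigr),$$

where $\epsilon,\alpha,\beta\in(0,1)$ and $\epsilon+\alpha<1$. Conditions (i)–(iii) hold, $\kappa$ is symmetric, and $m=\epsilon(1+\alpha/\beta)$.

A tour visits the first type $1/\epsilon$ times on average, and each visit is a trinomial trial with probabilities $(\epsilon,\alpha,1-\epsilon-\alpha)$. It visits the second type $\alpha/(\epsilon\beta)$ times on average, and each visit is a Bernoulli$(\beta)$ trial. For $\eta=(\log\epsilon,\log\alpha,\log\beta)$, this gives

$$I^{-1}=\begin{pmatrix}1-\epsilon&-\epsilon&0\\-\epsilon&\epsilon(1-\alpha)/\alpha&0\\0&0&\epsilon(1-\beta)/\alpha\end{pmatrix}.$$

With $w=\alpha/(\alpha+\beta)$, we have $\nabla\log m=(1,w,-w)^\top$, so

$$V=1-\epsilon(1+w)^2+\epsilon w^2(2-\beta)/\alpha.$$

To find $v$, write $T_1=1+\sum_{i=1}^{M-1}(1+C_iY_i)$ with all variables independent. Here $M$ and $Y_i$ are geometric on $\{1,2,\dots\}$ with parameters $\epsilon$ and $\beta$, and $C_i$ is Bernoulli with parameter $\alpha/(1-\epsilon)$. The formulas for the mean and variance of a random sum give

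$$ET_1=\frac{1+\alpha/\beta}\epsilon,\qquad\operatorname{Var}(T_1)=(ET_1)^2-\frac1\epsilon+\frac{\alpha(2-\beta)}{\epsilon\beta^2}.$$

Hence

$$v=1-\epsilon(1-w)^2+\epsilon w^2(2-\beta)/\alpha.$$

If $v_0\le1$, fix $\epsilon\in(1-v_0,1)$ and $\beta=1/2$, and let $\alpha\to0$. Then $v$ and $V$ both tend to $1-\epsilon<v_0$. If $v_0>1$, fix $t\in(0,v_0-1)$, set $\beta=\alpha$ and $\epsilon=2t\alpha$, and let $\alpha\to0$. Then $v$ and $V$ both tend to $1+t<v_0$.

In either case there are parameter values with $v<v_0$ and $V$ arbitrarily close to $v_0$. This proves Part 1.

**4. A non-reversible family.** Take four types, with $\tilde s=(1,0,0,1)$, $\tilde q=(1,1,0,0)$ and

$$R=\begin{pmatrix}1-\epsilon&0&0&0\\0&1-\epsilon&\epsilon&0\\0&0&1-\beta&\beta\\0&0&0&1-\epsilon\end{pmatrix},\qquad N=\Bigl(\epsilon(1-\gamma),\ \epsilon\gamma,\ \frac{\epsilon^2\gamma}\beta,\ \epsilon\gamma\Bigr),$$

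where $\epsilon,\gamma,\beta\in(0,1)$. Conditions (i)–(iii) again hold, and $m=\epsilon(1+\gamma)+\epsilon^2\gamma/\beta$.

With probability $1-\gamma$, a tour is a single geometric$(\epsilon)$ stay in type 1. Otherwise it consists of independent geometric stays in types 2, 3 and 4, with parameters $\epsilon$, $\beta$ and $\epsilon$. For $\eta=(\log\epsilon,\log\gamma,\log\beta)$, it follows that

$$I^{-1}=\operatorname{diag}\Bigl(\frac{1-\epsilon}{1+\gamma},\ \frac{1-\gamma}\gamma,\ \frac{1-\beta}\gamma\Bigr).$$

As $\beta\to0$, we have $\nabla\log m\to(2,1,-1)^\top$, $\beta ET_1\to\gamma$ and $\beta^2ET_1^2\to2\gamma$. Therefore

$$v\to\frac2\gamma-1,\qquad V\to\frac2\gamma-1+\frac{4(1-\epsilon)}{1+\gamma}.$$

For $v_0>1$ and $\gamma\in(2/(v_0+1),1)$, we have $v<v_0$ once $\beta$ is small. Letting $\beta\to0$, then $\epsilon\to0$, and finally $\gamma\downarrow2/(v_0+1)$ gives the lower bound

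$$v_0+\frac{4(v_0+1)}{v_0+3}=v_0+4-\frac8{v_0+3}.$$

This proves Part 2. ∎
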